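\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE\bf The Number of Harmonics Needed for Sampled Obstacle Avoidance in Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many harmonics a sampled trigonometric feedback with continuous state-dependent coefficients needs in order to steer a driftless system, without collisions, to the critical set of a potential function. Let $K_d(m)$ be the least bandwidth that suffices for all smooth systems with $m\ge2$ inputs whose Lie brackets of length at most $d+1$ span the state space. We prove that $K_1(m)=m-1$, and that $K_d(m)\sim m^d/(2d+2)$ as $m\to\infty$ for each fixed $d\ge2$. Thus a count of parameters gives the exact asymptotics in every degree except the first, where a topological obstruction multiplies it by four. For local stabilization in dimension $n$, bandwidth $C_d\,n^{d/(d+1)}$ suffices whatever the number of inputs, and this exponent is sharp.
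\end{abstract}

\section{Introduction}
Oscillating inputs are a standard tool for controlling nonholonomic systems, which in general have no continuous time-invariant stabilizer~\cite{Bro83}. Sinusoids have been used both for motion planning~\cite{MS93,Liu97,CJL13,GK14} and for stabilization~\cite{MPS99,Zu16}. Grushkovskaya and Zuyev~\cite{GZ18} combined them with potential functions to solve the obstacle avoidance problem for systems of the second degree of nonholonomy. Their feedback is a trigonometric polynomial whose coefficients are recomputed from the state once per period. Stabilizers of this form are now available in arbitrary degree~\cite{GZ24,GHZ26}.

In these feedback designs each Lie bracket receives frequencies of its own, chosen so that different brackets do not resonate. The highest frequency therefore grows at least linearly with the number of brackets. A system with $m$ inputs may need $(m^3-m)/3$ brackets of the second order, and then Assumption~1 of~\cite{GZ18} forces a harmonic of order at least $(m^3-m)/6$. Since the actuators have to reproduce every harmonic, it is natural to ask how many are really necessary. We have not found this question in the literature. The closest sharp result known to us concerns open-loop controls in degree one: for Brockett's generalized integrator, $\lfloor m/2\rfloor$ harmonics generate any combination of first-order brackets~\cite{Bro82}.

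In this paper, we determine the worst-case answer exactly in degree one, and asymptotically in $m$, with its leading constant, in every higher degree. For the second degree it is $(1+o(1))m^2/6$. We also find the sharp exponent in terms of the state dimension for local stabilization. In both results the bandwidth is sublinear in the number of brackets, so that many brackets have to share each frequency.

Our upper bounds start from the return method of Coron~\cite{Cor92}, in a form close to the generic loops of Sontag~\cite{Son95}. We also borrow two algebraic devices: degeneration by convex weights, in the spirit of Strassen~\cite{Str87}, and the stationarity argument of \AA dlandsvik~\cite{Ad87}, Nenashev~\cite{Ne17}, and Taveira Blomenhofer and Casarotti~\cite{BC23}. The lower bounds begin with a degree argument of the kind familiar from~\cite{Bro83}.

The problem and the notation are described below. Section~2 contains the theorems, and Section~3 treats two examples. All theorems are proved in the Appendix.

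\subsection{Problem statement \& Main idea}
We study the system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in D\subset\mathbb R^n,\quad u\in V:=\mathbb R^m,\quad m\ge2 .
\end{equation}
The free space $D$, that is, the workspace with the obstacles removed, is compact, and the $f_i$ are $C^\infty$ near $D$. With the convention of~\cite{GZ18}, the system has \emph{degree at most $d$} if its brackets of length at most
$$r:=d+1$$
span $\mathbb R^n$ at every point of $D$. A potential $P$, of class $C^2$ near $D$, and a level $c$ are given such that
$$D_0=\{x\in D:P(x)\le c\}\subset{\rm int}\,D .$$
We put $Z_0=\{x\in D_0:\nabla P(x)=0\}$.

Let $\T_K$ be the space of $V$-valued $2\pi$-periodic trigonometric polynomials of degree at most $K$, with the maximum norm. A \emph{feedback of bandwidth $K$} is a function
\begin{equation}\label{fb}
u(t,x)=\tfrac{2\pi}{\varepsilon}\,v_x\big(\tfrac{2\pi t}{\varepsilon}\big),
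\end{equation}
where $\varepsilon>0$ and $x\mapsto v_x$ is a continuous map from $D_0$ to $\T_K$. Solutions are understood in the sampling sense of~\cite{GZ18}: a \emph{$\pi_\varepsilon$-solution} is driven by $u(t,x(j\varepsilon))$ on each interval $[j\varepsilon,(j+1)\varepsilon)$.

\begin{definition}\rm
A feedback \emph{solves the obstacle avoidance problem} if every $\pi_\varepsilon$-solution with $x(0)\in D_0$ satisfies
$$x(j\varepsilon)\in D_0\ \ (j\ge0),\qquad x(t)\in{\rm int}\,D\ \ (t\ge0),\qquad x(t)\to Z_0\ \ (t\to\infty).$$
We denote by $K_d(m)$ the least $K$ such that every problem with $m$ inputs and degree at most $d$, in any dimension $n$, is solved by a feedback of bandwidth~$K$.
\end{definition}

These three properties are the ones established for the controller of~\cite{GZ18}. Our goal is to find $K_d(m)$.

\emph{The main idea} is to generate all brackets at once by perturbing a single closed loop, which we call a carrier. The classical loops of the return method are odd functions of time. Odd perturbations leave such a loop closed, so half of the Fourier coefficients have no effect. We construct loops that close for an arithmetic reason instead, and for which almost every coefficient produces a new direction of motion.

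\subsection{Preliminaries}
\paragraph{Notations and definitions.}
Let $e_1,\dots,e_m$ be the standard basis of $V$, and let $\mathcal A$ be the tensor algebra of $V$ truncated above degree $r$. The space $V$ generates in $\mathcal A$ the free nilpotent Lie algebra $\g=\g_1\oplus\dots\oplus\g_r$. By Witt's formula~\cite{Reu93}, $\dim\g_r\le m^r/r$, and $N:=\dim\g\sim m^r/r$ as $m\to\infty$. Let $\ad:\mathcal A\to{\rm End}\,\g$ be the homomorphism of associative algebras that sends $y\in V$ to $[y,\cdot\,]$. It vanishes on words of length $r$.

On any graded space, $\delta_\lambda$ is multiplication by $\lambda^s$ on the $s$-th layer, and the layers are taken to be orthogonal. A \emph{graded surjection} is a linear map $\Pi$ from $\g$ to a graded vector space $\n=\n_1\oplus\dots\oplus\n_r$ such that $\Pi\g_s=\n_s$ for all $s$.

Substituting $f_i$ for $e_i$ turns $\xi\in\g$ into a vector field $f_\xi$, and we put $\F(x)\xi=f_\xi(x)$. The degree is at most $d$ exactly when $\F(x):\g\to\mathbb R^n$ is onto for all $x\in D$. For $v\in\T_K$ define
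$$E(v)=\log Y(2\pi)\in\g,\qquad\text{where }\ \dot Y=Yv\ \text{ in }\mathcal A,\quad Y(0)=1 .$$
The map $E$ is polynomial, and $E(\lambda v)=\delta_\lambda E(v)$.

\begin{definition}\rm
A function $w\in\T_K$ is a \emph{$\Pi$-carrier of bandwidth $K$} if $E(w)=0$ and $\Pi\,dE(w):\T_K\to\n$ is onto. If $\Pi$ is the identity, we call $w$ a \emph{carrier}.
\end{definition}

\section{Main results}
Let $w$ be a carrier of bandwidth $K$. By the implicit function theorem, there is a smooth $\T_K$-valued map $\psi$ on a ball $\|\xi\|\le\xi_0$ in $\g$ with $\psi(0)=w$ and $E(\psi(\xi))=\xi$. Writing $\F^+=\F^T(\F\F^T)^{-1}$, we define
\begin{equation}\label{ctrl}
\begin{gathered}
a(x)=-\F^+(x)\nabla P(x),\qquad \lambda(x)=\big(\varepsilon\|a(x)\|/\xi_0\big)^{1/r},\\
v_x=\lambda(x)\,\psi\big(\delta_{\lambda(x)}^{-1}\,\varepsilon a(x)\big),
\end{gathered}
\end{equation}
with $v_x=0$ where $a(x)=0$. The maps $w$ and $\psi$ do not depend on the vector fields, the obstacles or the potential.

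\begin{theorem}\label{t1}
For all $m\ge2$,
$$K_1(m)=m-1 .$$
For each fixed $d\ge2$,
$$K_d(m)=(1+o(1))\,\frac{m^d}{2(d+1)}\qquad\text{as }m\to\infty .$$
The upper bounds are attained by the feedback~\eqref{fb},~\eqref{ctrl} with a suitable carrier and any sufficiently small $\varepsilon$.
\end{theorem}

The bandwidth in Theorem~\ref{t1} does not depend on $n$. Near a target point there is also a bound that does not depend on $m$. The point may be singular.

\begin{theorem}\label{t2}
For each $d\ge1$ there is a constant $C_d$ with the following property. Let $\F(x^*)$ be onto at a point $x^*\in{\rm int}\,D$, and let $\varepsilon>0$. Then there are a closed ball $D_0$ centered at $x^*$, a constant $C$, and a feedback of bandwidth at most $C_d\,n^{d/(d+1)}$ whose $\pi_\varepsilon$-solutions with $x(0)\in D_0$ satisfy $x(j\varepsilon)\in D_0$ for all $j$ and
$$\|x(t)-x^*\|\le C\,2^{-t/(r\varepsilon)}\|x(0)-x^*\|^{1/r},\qquad t\ge0 .$$
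The exponent $d/(d+1)$ cannot be decreased.
\end{theorem}

Both results rest on the existence of carriers of small bandwidth.

\begin{theorem}\label{t3}
\begin{itemize}
\item[(a)] For $d=1$, the function $\sum_{k=1}^{m-1}e_k\sin kt$ is a carrier of bandwidth $m-1$.
\item[(b)] For each $d\ge1$ and each graded surjection $\Pi$ onto a space of dimension at most $n$, there is an odd $\Pi$-carrier of bandwidth at most $C_d\,n^{d/(d+1)}$.
\item[(c)] For each fixed $d\ge2$, there are carriers of bandwidth at most $(1+o(1))\,m^d/(2r)$ as $m\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
Since $\dim\T_K=m(2K+1)$, a count of parameters suggests $K\approx N/(2m)$. This is the asymptotic value for $d\ge2$, whereas for $d=1$ it gives only about $m/4$. The proofs of the lower bounds apply without change to any $K$ positive integer frequencies in place of $1,\dots,K$. Hence Theorem~\ref{t1} also gives the least number of distinct frequencies, however high they are allowed to be.
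\end{remark}

\section{Examples}
We use the following identity, obtained by direct integration. The $\g_1$-component of $E(v)$ is $\int_0^{2\pi}v\,dt$. If it vanishes, then $v=\sum_{k=1}^K(y_k\cos kt+z_k\sin kt)$, and the $\g_2$-component is
\begin{equation}\label{area}
E_2(v)=\sum_{k=1}^K\frac{\pi}{k}\,[y_k,z_k].
\end{equation}

\paragraph{Generalized Brockett integrator.}
Consider
$$\dot x_i=u_i,\qquad \dot x_{ij}=\tfrac12(x_iu_j-x_ju_i),\quad 1\le i<j\le m .$$
A constant control brings all $x_i$ to zero in one period. Every bivector is a sum of $\lfloor m/2\rfloor$ decomposable ones, so by~\eqref{area} a second period with $\lfloor m/2\rfloor$ harmonics brings the state to the origin. On the other hand, this is the system that gives the lower bound $m-1$ in Theorem~\ref{t1}. Requiring continuous coefficients thus roughly doubles the bandwidth.

\paragraph{Two inputs in the second degree.}
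Let $m=d=2$, and put $e_3=[e_1,e_2]$, $e_4=[e_1,e_3]$, $e_5=[e_2,e_3]$. Take
$$w(t)=-e_1\sin t-2e_2\sin2t .$$
With $s=\cos t$, the solution of $\dot\Phi=\Phi w$, $\Phi(\pi/2)=1$, satisfies
$$\ad(\Phi)e_1=e_1-2s^2e_3-\tfrac43s^3e_4-2s^4e_5,\qquad
\ad(\Phi)e_2=e_2+se_3+\tfrac12s^2e_4+\tfrac23s^3e_5 .$$
The coefficients of $\cos t$ and $\cos2t$ in these two functions are
$$-e_4,\qquad -e_3-e_5,\qquad e_3+\tfrac12e_5,\qquad \tfrac14e_4 .$$
Together with the two mean values they span $\g$. By Lemma~\ref{l2} below, $w$ is a carrier of bandwidth 2.

One harmonic is not enough. If $v\in\T_1$ and $E(v)\in\g_3$, then~\eqref{area} shows that the values of $v$ are collinear, and so $E(v)=0$. Thus $E(\T_1)$ is not a neighborhood of $0$, as Step~2 of the proof of Theorem~\ref{t1} would require. Therefore
$$K_2(2)=2 .$$
This covers the rigid body with oscillators and the rolling disc, for which the controls in~\cite{GZ18} have bandwidths 4 and 10.

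\section{Conclusions}
For sampled feedback with continuous coefficients, the worst-case bandwidth is governed by topology in degree one and, asymptotically in the number of inputs, by a count of parameters in all higher degrees. For $d\ge2$ our carriers are generic members of an explicit linear family. We have not estimated the control amplitudes that they require, and the trade-off between amplitude and bandwidth remains open. So do the exact values of $K_d(m)$ for $d\ge2$, apart from $K_2(2)$.

\section*{APPENDIX}
We begin with four lemmas. The letter $C$ denotes constants that may change from line to line. Let $x^+$ be the state reached from $x$ after one period under a control $v\in\T_K$. It does not depend on $\varepsilon$, because the system has no drift.

\begin{lemma}\label{l1}
Uniformly for $x$ in a compact subset of ${\rm int}\,D$ and small $\|v\|$, the trajectory stays within $C\|v\|$ of $x$ during the period, and
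$$\|x^+-x-\F(x)E(v)\|\le C\big(\|v\|\,\|\F(x)E(v)\|+\|v\|^{r+1}\big).$$
\end{lemma}
\emph{Proof.} The first assertion holds because the $f_i$ are bounded on $D$. Put $\xi=E(v)$, and regard vector fields as differential operators. The Volterra expansion of order $r$ gives $x^+$, up to $O(\|v\|^{r+1})$, by substituting $f_i$ for $e_i$ in $Y(2\pi)=\exp\xi$ and applying the result to the identity map. The $s$-th layer of $\xi$ is $O(\|v\|^s)$, so the words removed by truncation from $\xi^k$, $k\le r$, have coefficients $O(\|v\|^{r+1})$. Hence
$$x^+=x+\sum_{k=1}^r\frac1{k!}(f_\xi^k\,{\rm id})(x)+O(\|v\|^{r+1}).$$
The term with $k=1$ is $\F(x)\xi$. For $k\ge2$, the vector $(f_\xi^k\,{\rm id})(x)$ is the derivative of $f_\xi^{k-1}{\rm id}$ in the direction $\F(x)\xi$, and is therefore $O(\|v\|\,\|\F(x)\xi\|)$.\eop

\begin{lemma}\label{l2}
Let $w\in\T_K$. If $\dot\Phi=\Phi w$ has a $2\pi$-periodic solution in $\mathcal A$ with scalar term $1$, then $E(w)=0$ and
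$$dE(w)v=\ad(\Phi(0))^{-1}\int_0^{2\pi}\ad(\Phi(t))\,v(t)\,dt .$$
The operator $\ad(\Phi(0))$ is the identity on $\g_r$. Such a solution exists whenever $w$ is odd.
\end{lemma}
\emph{Proof.} We have $Y=\Phi(0)^{-1}\Phi$, so $Y(2\pi)=1$. Variation of constants gives $dE(w)v=\int_0^{2\pi}YvY^{-1}dt$. Conjugation by $Y$ equals $\ad(Y)$ on $\g$, since both solve $\dot M=M\ad(w)$, $M(0)=I$. The space $\g_r$ is central, which gives the second assertion. If $w$ is odd, then $Y$ is even. Thus $Y(-\pi)=Y(\pi)$, and $Y$ is periodic.\eop

\begin{lemma}\label{l3}
Let $\Pi$ be a graded surjection with $\dim\n_r\le n$. There are at most $4n^{d/r}$ subspaces $U_\nu\subset V$, each of dimension at most $r$, such that
$$\Pi\Big(\sum_\nu\ad(U_\nu^{\otimes d})V\Big)=\n_r .$$
\end{lemma}
\emph{Proof.} We choose the subspaces successively. Let $W$ be the quotient of $\n_r$ by the part already obtained, and suppose that $R=\dim W\ge1$. Let $\beta:V^r\to W$ send $(y_1,\dots,y_r)$ to the class of $\Pi\ad(y_1\cdots y_d)y_r$. This map is polynomial of degree $r$, so its values on any nonempty open set span $W$.

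Let $\rho\ge1$ be the maximal rank of $d\beta$, attained at $y$. By the constant rank theorem, all values of $\beta$ near $y$ are taken on one affine subspace of dimension $\rho$. Counting monomials gives $R\le\binom{\rho+r}{r}\le(2\rho)^r$.

Put $U={\rm span}(y_1,\dots,y_r)$. By the Jacobi identity, any bracket formed from one vector $z\in V$ and $d$ vectors of $U$ lies in $\ad(U^{\otimes d})z$. Hence the image of $\ad(U^{\otimes d})V$ in $W$ contains that of $d\beta(y)$. Adding $U$ therefore lowers $R$ by at least $R^{1/r}/2$. By concavity, it lowers $R^{d/r}$ by at least $d/(2r)\ge1/4$.\eop

The next lemma adapts the stationarity lemma~\cite[Lemma~3.2]{BC23} to reducible modules in arbitrary characteristic. The exchange argument is taken from there. ``Generic'' refers to a nonempty Zariski open set.

\begin{lemma}\label{l4}
Let a group act linearly on finite-dimensional spaces $U$ and $M$ over an algebraically closed field. Let $T(a)\subset M$ be the image of a linear map depending polynomially on $a\in U$, with $T(ga)=gT(a)$ and $\dim T(a)\le\tau_+$. Suppose that, for every proper invariant subspace $M'\subset M$, some $T(a)$ has image of dimension at least $\tau_->0$ in $M/M'$. Then
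$$T(a^1)+\dots+T(a^h)=M$$
for generic $(a^1,\dots,a^h)$, provided that $h\ge\dim M/\tau_-+\tau_+$.
\end{lemma}
\emph{Proof.} We use induction on $\dim M$, the case $M=0$ being trivial. Let $s_k$ be the generic dimension of a sum of $k$ spaces $T(a)$. Put $\Delta_k=s_k-s_{k-1}$ and $\tau=\Delta_1\in[\tau_-,\tau_+]$. Generically, $T(a^0)$ meets a sum of $k-1$ other such spaces in dimension $\tau-\Delta_k$. Hence $\Delta_k$ is nonincreasing. It equals $\tau$ for at most $\dim M/\tau$ indices, so
$$\Delta_{k+1}=\Delta_k<\tau\qquad\text{for some }k\le\dim M/\tau+\tau\le h .$$

Let $M_0$ consist of the vectors that belong to a generic sum of $k-1$ spaces $T(a)$. This is an invariant subspace, and we claim that it is nonzero. Take $a^0,a^1,\dots,a^{k-1},b^1,\dots,b^{k-1}$ such that the sum over every subfamily has generic dimension. The nonzero space
$$I=T(a^0)\cap\big(T(a^1)+\dots+T(a^{k-1})\big)$$
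does not change when we add $T(b^1)$ to the sum and then remove $T(a^1)$, because the intersections are nested and have the same dimension. Repeating this exchange gives $I\subset T(b^1)+\dots+T(b^{k-1})$. With the $a^i$ fixed, the tuple of the $b^i$ ranges over a nonempty open set. Thus $I\subset M_0$.

A generic sum of $h$ spaces contains a basis of $M_0$. By induction it also maps onto $M/M_0$.\eop

\noindent\emph{Proof of Theorem~\ref{t3}.} We divide the argument into seven steps.

\emph{Step 1. Degree one.} Let $d=1$ and $w=\frac{d}{dt}\sum_{k=1}^Ka_k\cos kt$, where $a_k\in V$. For $y\in V$, Lemma~\ref{l2} gives
$$dE(w)y\equiv2\pi y\pmod{\g_2},\qquad dE(w)(y\cos kt)=\pi[a_k,y].$$
The choice $a_k=-e_k/k$, $k<m$, proves (a). Letting the $a_k$ run through bases of the spaces $U_\nu$ of Lemma~\ref{l3} proves (b) for $d=1$. From now on $d\ge2$.

\emph{Step 2. The frequencies.} Whenever the denominators are nonzero, put
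$$\theta(k_1,\dots,k_s)=\prod_{\mu=1}^s\frac{k_\mu}{k_1+\dots+k_\mu},\qquad
\Theta(k_1,\dots,k_d)=\sum_{\sigma\in S_d}\theta(k_{\sigma(1)},\dots,k_{\sigma(d)})\,\sigma .$$
Thus $\Theta$ lies in the group algebra of the symmetric group $S_d$. As $\alpha\to\infty$, the element $\Theta(\alpha,\alpha^2,\dots,\alpha^d)$ tends to the identity. Indeed, all factors lie in $(0,1]$, they tend to $1$ for the increasing order, and every other order has a factor tending to $0$. Fix an integer $\alpha>r$ for which this element is invertible, and let $H=r\alpha^d$.

Take primes $p=p_1<\dots<p_d$, with $p>4H$ sufficiently large in terms of $d$, and put $q=p_1\cdots p_d$. A residue modulo $p_i$ is \emph{small} if it has a representative in $[-H,H]$, and \emph{large} otherwise. Define sets of integers by
\begin{align*}
A_j&=\{k:\ k\text{ is large mod }p_j,\ \ k\equiv\alpha^j\text{ mod }p_i\text{ for all }i\ne j\},\quad 1\le j\le d,\\
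A_0&=\{k:\ k\text{ is large mod }p_1,\ \ k\equiv1\text{ mod }p_i\text{ for all }i\ne1\},\\
A_*&=q\mathbb Z\setminus\{0\}.
\end{align*}
The sets $A_*$, $A_j$ and $-A_j$ $(0\le j\le d)$ are pairwise disjoint. Let $A$ be their union. We say that $k\in A$ has \emph{direction $i$} if it is large modulo $p_i$. Elements of $A_*$ have no direction, and every other element has exactly one. An integer is \emph{full} if it is large modulo every $p_i$. We need two properties.
\begin{itemize}
\item[(R1)] If at most $r$ elements of $A$ have sum zero, then, for each $j$, equally many of them lie in $A_j$ and in $-A_j$.
\item[(R2)] If at most $d$ elements of $A$ have a full sum, then there are exactly $d$ of them, one of each direction, and no nonempty subsum is divisible by $p$.
\end{itemize}

To prove (R1), note that $2d>r$, so some direction $i$ occurs at most once. It cannot occur exactly once, because the remaining terms have a small sum modulo $p_i$. So it does not occur, and $\sum_jn_j\alpha^j\equiv0\pmod{p_i}$, where $n_j$ is the difference of the two counts. This sum has absolute value at most $H$ and is therefore zero. Since $|n_j|\le r<\alpha$, all $n_j$ vanish.

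In (R2) every direction must occur, for otherwise the sum would be small modulo some $p_i$. A subsum containing the term of direction 1 is, modulo $p$, a large residue plus a small one, and so is nonzero. Any other nonempty subsum is congruent to a signed sum of distinct powers of $\alpha$. This is a nonzero integer of absolute value at most $H$.

\emph{Step 3. A linear family of closed loops.} Choose arbitrary vectors $a_k\in V$ for $k\in A$, $0<k\le K$. Put
$$c_k=\begin{cases}\ii a_{|k|},&k\in A_0,\\-\ii a_{|k|},&k\in-A_0,\\a_{|k|},&\text{otherwise},\end{cases}
\qquad w(t)=\frac{d}{dt}\sum_{k\in A,\ |k|\le K}c_ke^{\ii kt}.$$
The function $w$ is real. It is odd if $a_k=0$ on $\pm A_0$. Let $\Phi_0=1$ and, for $1\le s\le r$,
$$\Phi_s(t)=\sum\theta(k_1,\dots,k_s)\,c_{k_1}\cdots c_{k_s}\,e^{\ii(k_1+\dots+k_s)t},$$
where the sum is over tuples whose initial sums $k_1+\dots+k_\mu$, $\mu\le s$, are all nonzero. Then $\dot\Phi_s$ equals $\Phi_{s-1}w$ minus its mean value.

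This mean value is a sum over tuples with total zero. By (R1), the factors $\pm\ii$ in the definition of the $c_k$ cancel in each such tuple. The mean is therefore unchanged if every $c_k$ is replaced by $a_{|k|}$. After that replacement $w$ is odd, and $\Phi_{s-1}$ is even because $\theta(-k)=\theta(k)$. So the mean is zero. Consequently $\Phi=\sum_s\Phi_s$ is a periodic solution of $\dot\Phi=\Phi w$, and $E(w)=0$ for every choice of the $a_k$.

Let $l$ be full. By (R2), the $l$-th Fourier coefficient of $\ad(\Phi)$ is $\ad(B_l)$, where
$$B_l=\sum_{k_1+\dots+k_d=l}\theta(k_1,\dots,k_d)\,c_{k_1}\cdots c_{k_d}=B_{l,1}+\ii B_{l,0}.$$
Here the real tensor $B_{l,j}\in V^{\otimes d}$ collects the tuples whose term of direction 1 lies in $\pm A_j$. Applying Lemma~\ref{l2} to $y\cos lt$ and $y\sin lt$, we obtain
\begin{equation}\label{top}
\ad(B_{l,j})V\subset\g_r\cap dE(w)\T_K\qquad(l\text{ full},\ 0<l\le K,\ j=0,1).
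\end{equation}

\emph{Step 4. Reduction to separate blocks.} Put $b=pq$ and
$$J_\nu=(A\setminus A_*)\cap\big(\nu b,(\nu+1)b\big)=J_0+\nu b,\qquad\nu\ge0 .$$
Let $B^\nu_{l,j}$ be the part of $B_{l,j}$ in which all $k_\mu$ belong to $J_\nu$. Define
$$T_\nu=\sum_{l,j}\ad(B^\nu_{l,j})V\subset\g_r ,$$
where $j\in\{0,1\}$ and $l$ runs over the full integers in $(d\nu b,d(\nu+1)b)$. This space depends only on the $a_k$ with $k\in J_\nu$. We prove the following statement.

\begin{quote}
$(*)$ Suppose that $\Pi(T_0+\dots+T_{h-1})=\n_r$ for some choice of the $a_k$. Suppose also that, in degree $d-1$, the induced map $\Pi':\g/\g_r\to\n/\n_r$ has an odd $\Pi'$-carrier $w'$ of bandwidth $K'$. Then there is a $\Pi$-carrier of bandwidth $K=\max(dhb,\,qK')$. It can be taken odd if the given $a_k$ vanish on $\pm A_0$.
\end{quote}

The function $\omega(z)=\sum_{\nu\ge0}\max(|z|-\nu b,0)$ is even, convex and piecewise linear, with a corner at every multiple of $b$. If $k_1+\dots+k_d=l$ and $l/d\in(\nu b,(\nu+1)b)$, then
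$$\omega(k_1)+\dots+\omega(k_d)\ge d\,\omega(l/d),$$
with equality exactly when all $k_\mu$ lie in $[\nu b,(\nu+1)b]$. Replace the given $a_k$ by $\eta^{\omega(k)}a_k$, and set all other coefficients to zero. Then
$$\eta^{-d\omega(l/d)}B_{l,j}\to B^\nu_{l,j}\qquad\text{as }\eta\downarrow0,$$
where the limit is formed from the original coefficients. For small $\eta$ we therefore have
\begin{itemize}
\item[(I)] the images under $\Pi$ of the spaces $\ad(B_{l,j})V$ in~\eqref{top} span $\n_r$.
\end{itemize}

The function $w(t)=qw'(qt)$ also belongs to the family of Step~3, with all its frequencies in $A_*$. Let $E'$ be the map $E$ in degree $d-1$. By Lemma~\ref{l2}, $dE(w)$ sends $v(q\,\cdot)$ to $dE'(w')v$ modulo $\g_r$, for every $v\in\T_{K'}$. For this member of the family,
\begin{itemize}
\item[(II)] $\Pi\,dE(w)$ is onto modulo $\n_r$.
\end{itemize}

Conditions (I) and (II) thus define two nonempty Zariski open subsets of the linear space of coefficients. They intersect, and by~\eqref{top} a common point is a $\Pi$-carrier. For the last assertion, apply the same argument in the subspace where $a_k=0$ on $\pm A_0$.

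\emph{Step 5. Almost all frequencies can be used.} Call $(k_1,\dots,k_d)$ a \emph{good tuple of type} $j\in\{0,1\}$ if $k_1\in A_j$, $k_\mu\in A_\mu$ for $\mu\ge2$, the sum is full, and $\Theta(k_1,\dots,k_d)$ is invertible in $\mathbb F_p[S_d]$. The reduction modulo $p$ is defined by (R2).

Modulo $p$, this element is $\Theta(k_1,\alpha^2,\dots,\alpha^d)$. The determinant of $\Theta(z,\alpha^2,\dots,\alpha^d)$ in the regular representation is an integer polynomial in $z$ divided by a product of subsums. That polynomial depends only on $d$, and it is nonzero at $z=\alpha$. For large $p$ it therefore has at most $C$ roots modulo $p$. In the rest of this proof, $C$ depends only on $d$.

Fix $j$ and a class $l$ modulo $q$. The congruences in the definitions of the sets $A_\mu$, together with $\sum k_\mu\equiv l$, determine $k_1,\dots,k_d$ modulo $q$. The resulting tuple is good unless, for some $i$, the residue of $l$ modulo $p_i$ belongs to an exceptional set of at most $C$ elements. Hence at least $(1-C/p)q$ classes are sums of good tuples of type $j$ with $0<k_\mu<q$.

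Adding $0,q,\dots,(p-1)q$ to the entries keeps a tuple good and inside $J_0$, and it produces $d(p-1)+1$ different sums. Call $(l,j)$ a \emph{good pair} if $l$ is the sum of a good tuple of type $j$ in $J_0$. We have shown that
\begin{equation}\label{count}
\#\{\text{good pairs}\}\ge2db\,(1-C/p).
\end{equation}

\emph{Step 6. Proof of (b).} We use induction on $d$, starting from Step~1. Fix the primes, depending only on $d$, and a good tuple $(k_1,\dots,k_d)$ of type 1 with $0<k_\mu<q$. Let $U_0,\dots,U_{h-1}$, with $h\le4n^{d/r}$, be given by Lemma~\ref{l3}.

For each $\nu$, write $U_\nu={\rm span}(y_0,\dots,y_d)$ and set
$$a_k=y_i\quad\text{for }k=\nu b+k_\mu+i\,r^{\mu-1}q,\qquad 0\le i\le d,\quad 1\le\mu\le d .$$
These indices lie in $J_\nu$ because $r^d<p$. Set the other coefficients of the block to zero. By (R2) and the uniqueness of expansions in base $r$, the full integer
$$l=d\nu b+\sum_\mu k_\mu+q\sum_\mu i_\mu r^{\mu-1}$$
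has, up to order, just one representation by these indices. So $B^\nu_{l,1}$ is a combination of the permutations of the word $y_{i_1}\cdots y_{i_d}$.

Consider the rational $r^d\times r^d$ matrix that expresses these tensors through the words. Modulo $p$, it is the matrix of $\Theta(k_1,\dots,k_d)$ acting by permutation of places. It is therefore invertible, and $T_\nu\supset\ad(U_\nu^{\otimes d})V$. Now $(*)$ gives an odd $\Pi$-carrier of bandwidth at most
$$\max\big(4db\,n^{d/r},\ qC_{d-1}n^{(d-1)/d}\big)\le C_d\,n^{d/r}.$$

\emph{Step 7. Proof of (c).} Fix the primes and let $m>b$. Choose a $\mathbb Z$-basis of the degree $r$ part of the free Lie ring on $e_1,\dots,e_m$, for instance a Hall basis~\cite{Reu93}. In this basis, the vectors $\ad(B^\nu_{l,j})e_i$ are polynomials in the $a_k$ whose coefficients have denominators prime to $p$.

Reduce them modulo $p$ and work over $\Bbbk=\overline{\mathbb F}_p$. Denote by $M$ the resulting version of $\g_r$, which has the same dimension. A shift by $b$ preserves the sets $\pm A_j$, fullness, and the values of $\theta$ modulo $p$. Hence \emph{all blocks define the same family} of subspaces $T(a)\subset M$, where $a\in(\Bbbk^m)^{J_0}$. This family is equivariant under $GL_m(\Bbbk)$, and $\dim T(a)\le\tau_+:=2dbm$.

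To apply Lemma~\ref{l4}, let $M'\subset M$ be a proper invariant subspace. Invariance under diagonal matrices shows that $M'$ is graded by multidegree in $e_1,\dots,e_m$. Since invertible matrices are Zariski dense, $M'$ is also stable under all linear substitutions. Take the $a_k$, $k\in J_0$, to be distinct basis vectors, and let $y$ be one of the remaining basis vectors, of which there are at least $m-b$.

Let $(l,j)$ be a good pair, with good tuple $(k_1,\dots,k_d)$. The component of $\ad(B^0_{l,j})y$ in the multidegree of $a_{k_1}\cdots a_{k_d}y$ is
\begin{equation}\label{comp}
\sum_{\sigma\in S_d}\theta(k_{\sigma(1)},\dots,k_{\sigma(d)})\,y_\sigma,\qquad
y_\sigma=\ad(a_{k_{\sigma(1)}}\cdots a_{k_{\sigma(d)}})\,y .
\end{equation}
The elements $\sum z_\sigma\sigma$ such that $\sum z_\sigma y_\sigma\in M'$ form a left ideal of $\Bbbk[S_d]$, because $M'$ is invariant under permutations of the basis. If~\eqref{comp} belonged to $M'$, this ideal would contain the invertible element $\Theta$, and so $y_{\rm id}\in M'$. Linear substitutions in $y_{\rm id}$ span $M$, which contradicts $M'\ne M$. Thus~\eqref{comp} is not in $M'$.

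The multidegree of~\eqref{comp} determines $l$, $j$ and $y$, so it occurs in no other vector $\ad(B^0_{l',j'})y'$. These vectors, for good pairs, are therefore linearly independent modulo $M'$. By~\eqref{count}, Lemma~\ref{l4} applies with
$$\tau_-=2db\,(1-C/p)(m-b),\qquad h=\Big\lceil\frac{m^r}{r\tau_-}+\tau_+\Big\rceil .$$

It follows that some minor of order $\dim\g_r$ in the matrix generating $T_0+\dots+T_{h-1}$ is a nonzero polynomial modulo $p$. It is then a nonzero polynomial over $\mathbb Q$. So $T_0+\dots+T_{h-1}=\g_r$ for some real $a_k$.

Since $\dim(\g/\g_r)=O(m^d)$, part (b) gives an odd carrier in degree $d-1$ with $K'=O(m^{d-1})$. By $(*)$ there is a carrier of bandwidth
$$K\le\frac{m^r}{2r(1-C/p)(m-b)}+O(m)+O(m^{d-1}),$$
where the implied constants depend on $d$ and the primes. As $d\ge2$, we get $\limsup_{m\to\infty}K/m^d\le1/(2r(1-C/p))$. Since $p$ can be taken arbitrarily large, (c) follows.\eop

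\noindent\emph{Proof of Theorem~\ref{t1}.}

\emph{Step 1. Upper bounds.} Let $w$ be a carrier of bandwidth $K$, and define $v_x$ by~\eqref{ctrl}. For small $\varepsilon$ we have $\lambda\le1$ on $D_0$, so the argument of $\psi$ has norm at most $\xi_0$. Thus $v_x$ is well defined, and
$$\|v_x\|\le C\big(\varepsilon\|\nabla P(x)\|\big)^{1/r},\qquad\F(x)E(v_x)=-\varepsilon\nabla P(x).$$
The first estimate shows that $v_x$ is continuous also at the points of $Z_0$. By Lemma~\ref{l1}, for small $\varepsilon$ the trajectory starting at $x\in D_0$ stays in ${\rm int}\,D$ for one period, and
$$\|x^+-x+\varepsilon\nabla P(x)\|\le C\big(\varepsilon\|\nabla P(x)\|\big)^{1+1/r}.$$

We finish as in~\cite{GZ18}. For small $\varepsilon$, Taylor's formula gives
$$P(x^+)\le P(x)-\tfrac\varepsilon2\|\nabla P(x)\|^2 .$$
Hence all $x(j\varepsilon)$ lie in $D_0$, and $\nabla P(x(j\varepsilon))\to0$. By compactness $x(j\varepsilon)\to Z_0$. The displacement within the $j$-th period is at most $C\|v_{x(j\varepsilon)}\|\to0$, so $x(t)\to Z_0$. Therefore $K_d(m)\le K$, and the upper bounds follow from Theorem~\ref{t3}(a),(c).

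\emph{Step 2. The count of parameters.} Take $\mathbb R^n=\g$ with the group law $x*y=\log(e^xe^y)$, and let $f_i$ be the left-invariant field generated by $e_i$. This system has degree $d$, and $x^+=x*E(v_x)$. Let $P=\|x\|^2$, let $D_0$ be a closed ball of any positive radius about $0$, and let $D$ be a larger ball.

Suppose that a feedback of bandwidth $K$ solves this problem. Then $x\mapsto x^+$ maps $D_0$ continuously into itself and has no fixed point on $\partial D_0$. The homotopy $(-x)*(sx^+)$, $0\le s\le1$, thus has no zero on $\partial D_0$. It joins the map $x\mapsto-x$ to
$$G(x):=E(v_x).$$
So the Brouwer degree of $G$ on $D_0$ with respect to $0$ is $\pm1$. In particular, $E(\T_K)$ is a neighborhood of $0$. As $E$ is smooth, Sard's theorem gives
\begin{equation}\label{low}
m(2K+1)\ge N .
\end{equation}
Since $N\sim m^r/r$, this is the lower bound for $d\ge2$. It also gives $K_1(2)\ge1$.

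\emph{Step 3. The obstruction in degree one.} Let $d=1$ and $m\ge3$. Suppose that the problem of Step~2 is solved with $K=m-2$. Denote by $y_k(x)$ and $z_k(x)$ the coefficients of $\cos kt$ and $\sin kt$ in $v_x$. Consider the smooth quadric
$$Q=\{[\zeta]\in\mathbb{CP}^{m-1}:\ \zeta\cdot\zeta=0\},\qquad\dim_{\mathbb C}Q=m-2,$$
where the dot product is complex bilinear. Each point of $Q$ has a representative $\zeta=\zeta'+\ii\zeta''$ with $\zeta',\zeta''\in V$ orthonormal. The element $[\zeta',\zeta'']\in\g_2$ does not depend on this choice. Linear forms in $\zeta$ are sections of the hyperplane bundle $\mathcal O(1)$. Therefore
$$S(x,[\zeta])=\Big(G(x)-\eta[\zeta',\zeta''],\ \big((y_k(x)-\ii z_k(x))\cdot\zeta\big)_{k=1}^{m-2}\Big)$$
is a continuous section of the oriented bundle $\g\oplus\mathcal O(1)^{\oplus(m-2)}$ over $D_0\times Q$. The rank of this bundle equals the dimension of its base.

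Choose $m-2$ fixed linear forms $\ell_k$ whose common zero set is a projective line meeting $Q$ transversally, and hence in two points. For small $\eta>0$, the linear homotopy from $S$ to
$$\big(G(x),\ell_1(\zeta),\dots,\ell_{m-2}(\zeta)\big)$$
has no zero on $\partial D_0\times Q$, because its first component has none. The two intersection points count with the same sign, since the $\ell_k$ are holomorphic. So the algebraic number of zeros of $S$, that is, its relative Euler number, is $2\deg G\ne0$. Hence $S$ vanishes at some point $(x,[\zeta])$.

At this point $E(v_x)=\eta[\zeta',\zeta'']\in\g_2$, and~\eqref{area} gives
\begin{equation}\label{contra}
\eta[\zeta',\zeta'']=\sum_{k=1}^{m-2}\frac\pi k\,[y_k,z_k].
\end{equation}
The other components of $S$ give $z_k\cdot\zeta''=-y_k\cdot\zeta'$ and $z_k\cdot\zeta'=y_k\cdot\zeta''$. Apply to~\eqref{contra} the linear functional on $\g_2$ defined by
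$$[y,z]\mapsto(y\cdot\zeta')(z\cdot\zeta'')-(y\cdot\zeta'')(z\cdot\zeta').$$
The result is
$$\eta=-\sum_{k=1}^{m-2}\frac\pi k\Big((y_k\cdot\zeta')^2+(y_k\cdot\zeta'')^2\Big)\le0,$$
a contradiction. Thus $K_1(m)\ge m-1$.\eop

\noindent\emph{Proof of Theorem~\ref{t2}.} Let $x^*=0$. Split $\mathbb R^n=\n_1\oplus\dots\oplus\n_r$ orthogonally so that
$$\n_1\oplus\dots\oplus\n_s=\F(0)(\g_1\oplus\dots\oplus\g_s),\qquad 1\le s\le r .$$
Then $\Pi_\lambda=\delta_\lambda^{-1}\F(0)\delta_\lambda$ is polynomial in $\lambda$, and $\Pi_0$ is a graded surjection. Theorem~\ref{t3}(b) provides a $\Pi_0$-carrier $w$ of bandwidth $K\le C_d\,n^{d/r}$. By the implicit function theorem, there are $\xi_0>0$ and a smooth $\T_K$-valued map $\psi$ such that $\psi(0,0)=w$ and
$$\Pi_\lambda E(\psi(\lambda,\xi))=\xi\qquad\text{for }|\lambda|\le\xi_0,\ \|\xi\|\le\xi_0 .$$
Put $v_0=0$, and for small $x\ne0$ put
$$\lambda=(\|x\|/\xi_0)^{1/r},\qquad v_x=\lambda\,\psi\big(\lambda,-\delta_\lambda^{-1}x\big).$$
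This map is continuous, $\|v_x\|\le C\|x\|^{1/r}$, and $\F(0)E(v_x)=-x$. Since $\F(x)-\F(0)=O(\|x\|)$ and $E(v_x)=O(\|v_x\|)$, we have
$$\F(x)E(v_x)=-x+O(\|x\|^{1+1/r}).$$
By Lemma~\ref{l1}, $\|x^+\|\le C\|x\|^{1+1/r}\le\|x\|/2$ on a small ball $D_0$. Within the period the state stays within $C\|x\|^{1/r}$ of $x$. The stated estimate follows.

Finally, the proof of~\eqref{low} used only the invariance of a ball at the sampling instants and convergence to its center. For the systems considered there, $n=N\sim m^r/r$. Hence
$$K\ge\frac{N-m}{2m}=\big(\tfrac12r^{-1/r}+o(1)\big)\,n^{d/r}\qquad\text{as }m\to\infty,$$
and the exponent cannot be decreased.\eop

\begin{thebibliography}{99}

\bibitem{Ad87}
{\sc \AA dlandsvik, B.}
Joins and higher secant varieties.
{\em Math. Scand. 61} (1987), 213--222.

\bibitem{Bro82}
{\sc Brockett, R.~W.}
Control theory and singular Riemannian geometry.
In {\em New Directions in Applied Mathematics}. Springer, 1982, pp.~11--27.

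\bibitem{Bro83}
{\sc Brockett, R.~W.}
Asymptotic stability and feedback stabilization.
In {\em Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

\bibitem{CJL13}
{\sc Chitour, Y., Jean, F., and Long, R.}
A global steering method for nonholonomic systems.
{\em J. Differential Equations 254} (2013), 1903--1956.

\bibitem{Cor92}
{\sc Coron, J.-M.}
Global asymptotic stabilization for controllable systems without drift.
{\em Math. Control Signals Systems 5} (1992), 295--312.

\bibitem{GK14}
{\sc Gauthier, J.-P., and Kawski, M.}
Minimal complexity sinusoidal controls for path planning.
In {\em Proc. 53rd IEEE Conf. on Decision and Control} (2014).

\bibitem{GHZ26}
{\sc Grushkovskaya, V., Hrani\v ckov\'a, M., and Zuyev, A.}
Hyperexponential stabilization of nonholonomic systems by oscillating controls.
arXiv:2611.15324 (2026).

\bibitem{GZ18}
{\sc Grushkovskaya, V., and Zuyev, A.}
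Obstacle avoidance problem for second degree nonholonomic systems.
In {\em Proc. 57th IEEE Conf. on Decision and Control} (2018), pp.~1500--1505.

\bibitem{GZ24}
{\sc Grushkovskaya, V., and Zuyev, A.}
Design of stabilizing feedback controllers for high-order nonholonomic systems.
{\em IEEE Control Systems Letters 8} (2024), 988--993.

\bibitem{Liu97}
{\sc Liu, W.}
An approximation algorithm for nonholonomic systems.
{\em SIAM J. Control Optim. 35} (1997), 1328--1365.

\bibitem{MPS99}
{\sc Morin, P., Pomet, J.-B., and Samson, C.}
Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop.
{\em SIAM J. Control Optim. 38} (1999), 22--49.

\bibitem{MS93}
{\sc Murray, R.~M., and Sastry, S.~S.}
Nonholonomic motion planning: steering using sinusoids.
{\em IEEE Trans. Automat. Control 38} (1993), 700--716.

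\bibitem{Ne17}
{\sc Nenashev, G.}
A note on Fr\"oberg's conjecture for forms of equal degrees.
{\em C. R. Math. Acad. Sci. Paris 355} (2017), 272--276.

\bibitem{Reu93}
{\sc Reutenauer, C.}
{\em Free Lie Algebras}. Oxford University Press, 1993.

\bibitem{Son95}
{\sc Sontag, E.~D.}
Control of systems without drift via generic loops.
{\em IEEE Trans. Automat. Control 40} (1995), 1210--1219.

\bibitem{Str87}
{\sc Strassen, V.}
Relative bilinear complexity and matrix multiplication.
{\em J. Reine Angew. Math. 375/376} (1987), 406--443.

\bibitem{BC23}
{\sc Taveira Blomenhofer, A., and Casarotti, A.}
Nondefectivity of invariant secant varieties.
arXiv:2312.12335 (2023).

\bibitem{Zu16}
{\sc Zuyev, A.}
Exponential stabilization of nonholonomic systems by means of oscillating controls.
{\em SIAM J. Control Optim. 54} (2016), 1678--1696.

\end{thebibliography}
\end{document}
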